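# Exact Counts and Frequencies of Database Repairs for Conjunctive Queries with Self-Joins

Claude

*Autonomous unpublished manuscript*

**Abstract.** A repair of a database that violates a set of functional dependencies (FDs) is a maximal consistent subset of it. The support that such a database gives to a query can be measured by the number of repairs that satisfy the query, or by their fraction, called the relative frequency. Calautti, Livshits, Pieris and Schneider proved an FP/#P-complete dichotomy for the number when the query is a self-join-free conjunctive query. They classified the frequency when, in addition, the FDs have a left-hand side chain. They left self-joins open.

We remove both restrictions. For every fixed set of FDs and every fixed Boolean combination of Boolean conjunctive queries, with self-joins and constants, each of the two problems is in FP or #P-hard, and it is decidable which. Under the counting exponential time hypothesis, every hard case needs time $2^{\Omega(n)}$ on databases with $n$ facts, so exhaustive search is optimal up to the constant in the exponent.

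## 1 Introduction

Data collected from several sources often violates its integrity constraints, and there may be no grounds for preferring one correction to another. Queries must then be answered with all reasonable corrections in view.

### 1.1 Repairs and Relative Frequency

Arenas, Bertossi and Chomicki [1] call the minimal corrections *repairs*, and accept an answer if every repair supports it. Counting the supporting repairs gives a graded version of this semantics.

**Example 1.** Let $\mathit{Reports}(\mathrm{emp},\mathrm{project},\mathrm{boss})$ have the key $\{\mathrm{emp},\mathrm{project}\}$. The database with tuples (Ann, p, Bob), (Ann, p, Eve), (Bob, p, Ann) and (Bob, p, Eve) has four repairs. The query
$$\exists x,y,z\ \mathit{Reports}(x,z,y)\wedge \mathit{Reports}(y,z,x)$$
holds in one of them, so its relative frequency is $1/4$. ∎

### 1.2 Known Classifications

The following dichotomies between FP and #P-hardness are known.

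- Livshits, Kimelfeld and Wijsen [9] classified repair counting without a query. The tractable FD sets are those that, up to equivalence, have a *left-hand side (LHS) chain*: the left-hand sides over each relation are nested.
- Maslowski and Wijsen classified self-join-free conjunctive queries (CQs) under primary keys [10], and arbitrary CQs under primary keys with a single attribute [11, 14].
- Calautti, Livshits, Pieris and Schneider [2], in the work closest to ours, classified counting for self-join-free CQs under arbitrary FDs. They classified the relative frequency of these queries under FDs with an LHS chain.

### 1.3 Research Questions

None of these results covers Example 1. The first question below is posed in [2], which notes that it is open already for primary keys.

***Question 1.*** *Does the dichotomy hold for queries with self-joins?*

***Question 2.*** *Can the relative frequency be classified without an LHS chain, where its denominator is itself #P-hard?*

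***Question 3.*** *Can any hard case be solved in subexponential time?*

### 1.4 Summary of Contributions

Theorem 2 answers the first two questions positively, for all FDs and all Boolean combinations of CQs. It answers the third negatively under the counting exponential time hypothesis (#ETH). The classification is decidable. Unlike that of [2], it cannot be decided in polynomial time unless P = NP (Section 6).

There are two main difficulties. First, conditioning on the outcome of one conflict introduces new constants, and with self-joins this can go on indefinitely. We show that boundedly many rounds suffice. Second, repairs are unweighted, and copies of a hardness gadget interact where they meet. We cancel these interactions by extrapolating in the number of copies.

Several ingredients come from earlier work. Inclusion–exclusion with cancellation, alternating with independent products, follows Dalvi and Suciu's dichotomy for tuple-independent databases [6], although we do not use their theorem. Path-shaped gadgets, the connection between connectivity and factorization, and the use of quadratic polynomials to restrict probabilities appear in [6] and in Kenig and Suciu [7]. Isolating one term of a linear combination follows Curticapean, Dell and Marx [5], and interpolation over groups of variables is due to Curticapean [4]. The interval argument in Lemma 5 resembles the lower bound for reversible pebbling [8].

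**Roadmap.** Sections 2 and 3 fix the setting, and Section 4 describes repairs under an LHS chain. Section 5 proves the main theorem, and Section 6 concludes.

## 2 Preliminaries

**Databases and FDs.** A database is a finite set of facts over a fixed schema, whose maximum arity we denote by $r$. Let $\Sigma$ be a set of FDs. A set $Z\subseteq\mathrm{att}(R)$ is *closed* if $X\subseteq Z$ implies $Y\subseteq Z$ for every $R:X\to Y$ in $\Sigma$. We write $\mathrm{cl}(Z)$ for the least closed superset. Two $R$-facts *conflict* if the set of attributes on which they agree is not closed. A *repair* is a maximal conflict-free subset of the database.

**Queries.** CQs are Boolean and may have constants and self-joins. A *query* $Q$ is a Boolean combination of CQs, viewed as a $0/1$-valued function. Homomorphisms fix the constants of $Q$, so homomorphically equivalent databases have the same answer. Expanding $Q$ as a polynomial in the negations of its CQs gives
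$$Q=\sum_i c_i\,(1-Q_i), \tag{1}$$
where the $c_i$ are integers and each $Q_i$ is a possibly empty union of CQs.

## 3 Problems of Interest

Fix $\Sigma$ and $Q$. Given a database, $\sharp\mathsf{Repairs}(\Sigma,Q)$ asks for the number of its repairs that satisfy $Q$, and $\mathsf{RelFreq}(\Sigma,Q)$ asks for their fraction. The first problem is in #P. Both can be solved in time $2^n$ times a polynomial, where $n$ is the number of facts.

A problem is *subexponential* if, for every $\varepsilon>0$, it can be solved in time $2^{\varepsilon n}$ times a polynomial. For graph problems, $n$ is the number of edges, and we require this only for each fixed bound on the degree. We call a problem **hard** if it is #P-hard under polynomial-time Turing reductions and, assuming #ETH, is not subexponential. Here #ETH states that, for some $\varepsilon>0$, #3SAT on $n$ variables cannot be solved in time $O(2^{\varepsilon n})$.

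**Theorem 1 ([13, 4]).** *Computing the number $\mathrm{pm}(G)$ of perfect matchings of a simple bipartite graph is #P-hard. Under #ETH, for some $\varepsilon>0$, it cannot be done in time $2^{\varepsilon|E(G)|}$ times a polynomial.*

Let $\mathrm{mm}(G)$ count the maximal matchings of $G$; its #P-hardness is known [12]. Let $\mathrm{inj}(G)$ count the injective maps that assign to each vertex an incident edge.

**Lemma 1.** *On bipartite graphs, $\mathrm{mm}$ and $\mathrm{inj}$ are hard. On bipartite graphs without 4-cycles, $\mathrm{pm}$ is hard.*

*Proof.* We preserve $\mathrm{pm}$ if we split a vertex in two, divide its edges between the halves, and give the halves a new common neighbour. We also preserve it by subdividing an edge twice. With a linear increase in size, these operations give maximum degree three and remove all 4-cycles.

For integers $y_x\ge\max(1,\deg x)$, consider the sums over matchings
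$$M^{\pm}(y)=\sum_{M}(\pm1)^{|M|}\prod_{x\text{ not covered by }M}y_x .$$
As polynomials, both have constant term $\pm\mathrm{pm}(G)$. Attaching $y_x$ leaves to each $x$ gives a graph with $M^+(y)$ maximal matchings.

Alternatively, attach $3(y_x-\deg x)$ new 4-cycles to each $x$, each by one edge. The vertices of such a cycle have 2 assignments if $x$ takes the connecting edge, and 6 otherwise. After division by 6 for each cycle, the new edges at $x$ have total weight $y_x-\deg x$. Inclusion–exclusion over the edges of $G$ taken by both endpoints shows that the normalized count is $M^-(y)$.

Divide the vertices into groups of size at most $h$, use one variable per group, and interpolate on $(h+1)^{\lceil |V(G)|/h\rceil}$ points. A single group gives a polynomial reduction. For bounded degree and a large constant $h$, the queried graphs have bounded degree and linear size, and there are $2^{O(|V(G)|\log h/h)}$ of them. Subexponential algorithms would therefore transfer to $\mathrm{pm}$. ∎

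## 4 LHS Chains and Forests

**Lemma 2.** *For each relation $R$, exactly one of the following holds.*

1. *The FDs of $R$ are equivalent to $K_1\to J_1,\dots,K_p\to J_p$, for some $p\ge0$ and $K_1\subsetneq J_1\subsetneq\dots\subsetneq K_p\subsetneq J_p$.*
2. *There are non-closed sets $X,Y$ such that $X\cap Y$ is closed.*

*The first case holds exactly when the FDs of $R$ have an LHS chain up to equivalence.*

*Proof.* Under an LHS chain, if $X$ and $Y$ each violate an FD, then $X\cap Y$ violates the one with the smaller left-hand side. So item 2 fails.

Conversely, suppose it fails. Let $J_0=\emptyset$. While $J_{i-1}$ has a non-closed superset, let $K_i$ be the least one, and let $J_i=\mathrm{cl}(K_i)$. Closed sets satisfy all $K_i\to J_i$. A non-closed set satisfying them would contain $K_1,J_1,\dots,J_p$ in turn, which is impossible. ∎

In the first case we call $R$ a *chain relation*. For the rest of this section, all relations are chain relations.

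**Forests.** We use a variant of the blocktrees of [2]. A *node* is an $R$-tuple over one of $K_1,J_1,\dots,K_p,J_p,\mathrm{att}(R)$, tagged with its position in this list. Its *parent* is its restriction to the preceding set. Nodes over the $K_i$ are *blocks*, and their children are *options*. A block has at most $r-1$ values.

A *forest* is a finite set of nodes closed under parents. A *world* is a forest in which every block has at most one option. *Deleting* an option also deletes its descendants.

A database $D$ generates a forest $T(D)$. Two facts conflict exactly when they lie below different options of one block. Hence repair counts add over the options of a block and multiply elsewhere, and can be computed in polynomial time. Let each block independently choose an option, with probability proportional to the number of repairs below it. The facts all of whose option ancestors are chosen then form a uniformly random repair.

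**Queries on Forests.** To evaluate a query on a forest, extend each node separately to a fact using fresh values, and evaluate on these facts. Let $w$ be $r+2$ times the largest number of atoms in a CQ of $Q$. The following properties hold.

- Each $Q_i$ is preserved under homomorphisms of forests. If it holds in a forest, it holds in a subforest with at most $w$ nodes.
- Adding descendants to existing nodes, with fresh values on all new attributes, changes no answer. Indeed, everything added below a node maps onto the fact that extends that node.
- $Q(T(D))=Q(D)$.

## 5 Exact Counting

**Theorem 2.** *Let $\Sigma$ be a set of FDs and $Q$ a Boolean combination of CQs.*

1. *Each of $\sharp\mathsf{Repairs}(\Sigma,Q)$ and $\mathsf{RelFreq}(\Sigma,Q)$ is in FP or is hard, that is, #P-hard and, under #ETH, not subexponential.*
2. *Given $\Sigma$ and $Q$, we can decide which alternative applies to each problem.*

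Section 5.1 reduces the theorem to the case where all relations are chain relations. There the two problems are equivalent, because the total number of repairs is easy to compute. We then define safety and prove that it is decidable (Theorem 3), that safe queries are tractable (Theorem 4), and that all others are hard (Theorem 5).

### 5.1 Relations Without an LHS Chain

We encode matchings as in [9]. Take $X,Y$ as in Lemma 2(2), an $R$-fact $f$, a set $Z\subseteq X\cap Y$, and a bipartite graph $G$. The database $\mathrm{Enc}(G,f,Z)$ has one fact for each edge $uv$. This fact agrees with $f$ on $Z$. On any other attribute $a$, it has the fresh value $\langle a\rangle$, $\langle a,u\rangle$, $\langle a,v\rangle$ or $\langle a,u,v\rangle$, according as $a$ lies in $X\cap Y$, in $X\setminus Y$, in $Y\setminus X$, or in neither set.

Two such facts agree exactly on $X$, $Y$ or $X\cap Y$, so the repairs correspond to the maximal matchings of $G$. Also, $\mathrm{Enc}(G,f,Z)$ maps homomorphically onto any fact that agrees with $f$ on $Z$.

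Let $\Sigma^\circ$ consist of the FDs of the chain relations.

**Proposition 1.** *If a consistent database satisfying $Q$ has a fact over a non-chain relation, then $\sharp\mathsf{Repairs}(\Sigma,Q)$ is hard. Otherwise, it equals $\sharp\mathsf{Repairs}(\Sigma^\circ,Q')$, where $Q'$ says that $Q$ holds and all non-chain relations are empty.*

*Proof.* Let $W$ be such a database and $f$ such a fact. The repairs of $W\cup\mathrm{Enc}(G,f,\mathrm{cl}(\emptyset))$ consist of $W$ and a maximal matching. All are homomorphically equivalent to $W$, so the count is $\mathrm{mm}(G)$. In the remaining case, both counts are zero if the input has a fact over a non-chain relation, and they clearly agree otherwise. ∎

For a non-chain relation $R$, let $P$ be the intersection of its minimal non-closed sets. Partition the $R$-facts of a database $W$ into *classes* by their values on $P$. Facts in different classes never conflict. Let $W^R$ replace each class by one *generic* fact, which has the same values on $P$ and distinct fresh values elsewhere. Call $Q$ *sensitive* to $R$ if $Q(W)\ne Q(W^R)$ for some consistent $W$.

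**Proposition 2.** *If $Q$ is sensitive to a non-chain relation, then $\mathsf{RelFreq}(\Sigma,Q)$ is hard. Otherwise, it equals $\mathsf{RelFreq}(\Sigma^\circ,Q^\circ)$ for a computable query $Q^\circ$.*

*Proof.* Suppose that $Q$ is sensitive to $R$.

*Case 1: $R$ has one minimal non-closed set, namely $P$.* Replacing classes one at a time, we find a consistent database $W_0\cup F$, with $F$ a class, whose answer changes when $F$ is made generic. Add $\mathrm{Enc}(G,f,P)$ to it, where $f\in F$ and $G$ has an edge. Every new fact conflicts with all of $F$. One repair is $W_0\cup F$, and the other $\mathrm{mm}(G)$ repairs have the opposite answer. As in a reduction of [2], the frequency determines $\mathrm{mm}(G)$.

*Case 2: $R$ has several minimal non-closed sets.* Consider the following step on a consistent database. Choose an $R$-fact $f$ and a minimal non-closed set $X$. Replace the set $F$ of $R$-facts that agree with $f$ on $X$ by one fact $f'$, equal to $f$ on $X$ and fresh elsewhere. The step preserves the projection on $P$. It also preserves consistency, since proper subsets of $X$ are closed.

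Applying the step to a fact and its successive replacements, once for each minimal non-closed set, produces a generic fact. So steps lead from any consistent $W$ to a database homomorphically equivalent to $W^R$. Hence some step, say from $W$ to $W'$, changes the answer.

Let $Y\ne X$ be another minimal non-closed set; then $X\cap Y$ is closed. Choose a right vertex $v$ of $G$, and form $W\cup\{f'\}\cup\mathrm{Enc}(G,f,X\cap Y)$, using the values of $f'$ on $Y\setminus X$ to represent $v$. The only conflicts outside the encoding are those of $f'$ with $F$ and with the edges at $v$. There are thus $\mathrm{mm}(G-v)$ repairs containing $f'$, all homomorphically equivalent to $W'$. The other $\mathrm{mm}(G)$ repairs are homomorphically equivalent to $W$. The frequency determines $\mathrm{mm}(G-v)/\mathrm{mm}(G)$. Deleting the right vertices one by one and multiplying the ratios determines $\mathrm{mm}(G)$.

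Finally, suppose that $Q$ is sensitive to no non-chain relation. Let $W^\circ$ make all non-chain relations generic, and put $Q^\circ(W)=Q(W^\circ)$. For a CQ $q$, the property $W^\circ\models q$ is preserved under homomorphisms and has witnesses with at most $|q|$ facts. It is therefore a computable union of CQs, and $Q^\circ$ is a query. Relations are repaired independently, and every repair meets every class. So the two frequencies coincide. ∎

The hypotheses of both propositions are decidable. A witness $W$ can be shrunk to bounded size by keeping the facts needed for one match of each CQ that holds in $W$, and of each that holds in $W^R$.

From now on, all relations are chain relations.

### 5.2 Auxiliary Notions

**Frames.** For a finite set $C$ of constants, let $A|C$ consist of the nodes of a forest $A$ whose values all lie in $C$. A *$C$-map* is a homomorphism of forests that fixes $C$ and sends values outside $C$ to values outside $C$.

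A *frame* is a pair $(T,C)$, with $T$ a forest, such that no option of the *base* $B=T|C$ has a sibling in $T$. The following notions refer to a frame.

- A forest $A$ is *admissible* if $A|C=B$ and each subforest with at most $w$ non-base nodes has a $C$-map to $T$.
- A *selection* $S$ in $A$ is a set of non-base options, at most one per block. The world $A[S]$ results from deleting all other non-base options.
- A non-base option is *anchored* if its block lies in $B$. A forest without anchored options is *free*.
- The *gluing* $A\sqcup A'$ is the union after renaming the values outside $C$ apart.
- Two non-base nodes are *adjacent* if they share a value outside $C$.

Admissibility is preserved by gluing and by taking subforests that contain $B$. It also passes from $A$ to any $A'$ with $A'|C=B$ that has a $C$-map to $A$. The gluing of two worlds with base $B$ is a world if one of them is free.

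**Pieces and Links.** A *piece* is an admissible world with between 1 and $w$ non-base nodes, connected under adjacency. Up to renaming outside $C$, the pieces form a finite set $\mathcal P$. A piece *holds* in a world if it has a $C$-map to it. This relation preorders $\mathcal P$.

A *clause* $\beta$ is an upward-closed set of pieces, read as their disjunction. By connectivity,
$$\beta(W\sqcup W')=\beta(W)\vee\beta(W'). \tag{2}$$
Only free pieces hold in free worlds. Hence two clauses agree on free admissible worlds exactly when they contain the same free pieces.

A *link* of $\beta$ in an admissible forest $A$ is a nonempty selection $e$ that is minimal with $\beta(A[e])=1$. The *blocks of* $e$ are those of its options. Links that share a block are connected to each other. We use two facts repeatedly.

- **(L1)** A link is the set of non-base options in the image of a piece. It has at most $w$ options, and it remains a link when other non-base options are deleted.
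- **(L2)** Suppose that $A\subseteq A'$ and some $C$-map $A'\to A$ fixes $A$. Then $A[S]$ and $A'[S]$ satisfy the same pieces for every selection $S$ in $A$. In particular, the links of $A$ are the links of $A'$ that lie in $A$.

**Refinements.** A frame $(T',C')$ with base $B'$ *refines* $(T,C)$ if:

- $C\subseteq C'$;
- $T'$ results from $T$ by deleting non-base options; and
- every option of $T'$ whose block lies in $B$ belongs to $B'$.

Forests admissible for the refinement are admissible for the original frame.

Let $\beta$ be a clause of the original frame, or one of the $Q_i$. In the latter case, assume that $C'$ contains the constants of $Q$. A *term* of $\beta$ is a set of pieces of the new frame whose gluing is a world satisfying $\beta$; the empty gluing is $B'$. Let $\mathcal E_1,\dots,\mathcal E_p$ be the maximal downward-closed sets of new pieces that contain no term. Their complements $\kappa_1,\dots,\kappa_p$ are the *factors* of $\beta$.

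**Lemma 3.** *On admissible worlds of the new frame, $\beta=\kappa_1\wedge\dots\wedge\kappa_p$. Consequently,*
$$1-\beta=\sum_{\emptyset\ne I\subseteq\{1,\dots,p\}}(-1)^{|I|+1}\Big(1-\bigvee_{i\in I}\kappa_i\Big). \tag{3}$$

*Proof.* If $\beta$ holds in $W$, it has a witness with at most $w$ nodes outside $B'$. The connected components of these nodes, each together with $B'$, form a term. Conversely, if all pieces of a term hold in $W$, their maps combine and $\beta$ holds. Thus $\beta$ fails exactly when the set of pieces holding in $W$ lies in some $\mathcal E_i$. ∎

### 5.3 Query Safety

A *state* $(T,C,g)$ is a frame together with a formal sum $g=\sum_i c_i(1-\beta_i)$. We require that the clauses $\beta_i$ have the same free pieces, and that $g$ is nonzero on some admissible world. We write $\psi$ for the common restriction of the functions $1-\beta_i$ to free admissible worlds.

Given a refinement, expand every $1-\beta_i$ by (3), group the summands by their free pieces, and discard the groups that vanish on all admissible worlds. The remaining groups are the *successors* of the state. They sum to $g$ on the admissible worlds of the refinement.

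Applying the same operation to (1), on any frame whose set $C$ contains the constants of $Q$, gives the *initial* states. A *run* is a sequence of states that starts with an initial state and continues through successors.

The *type* of a frame consists of $C$, $B$, and the forests with at most $w$ non-base nodes that have a $C$-map to $T$. Successors are computable from $g$ and the types. In particular, vanishing can be tested on worlds with at most $w|\mathcal P|$ non-base nodes. For bounded $|C|$, the type is computable in polynomial time.

Put $N=(w+1)^{r+1}$. Let $b(c)$ be the number of possible blocks over $c$ constants. Let $c^*$ result from applying $c\mapsto c+1+r\,b(c)$ a total of $r(N+1)$ times to the number of constants of $Q$.

**Definition 1 (Safety).** A state is *obstructed* if some free admissible forest has a nonempty connected family of links of its clauses whose blocks have no common value outside $C$. The query $Q$ is *$\Sigma$-safe* if no run with at most $r(N+1)$ states, all with $|C|\le c^*$, contains an obstructed state.

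In Example 1, the options (Ann, p, Bob) and (Bob, p, Ann) form a link. Its blocks share only p, so it becomes an obstruction once p is in $C$.

**Theorem 3.** *It is decidable whether $Q$ is $\Sigma$-safe.*

*Proof.* Consider a run within the bounds, with forests $T_0\supseteq T_1\supseteq\cdots$. Keep the last base and, for each $i$, one image in $T_i$ of every forest in its type. Intersecting each $T_i$ with the union of these gives a run with the same types and formal sums, on forests of computably bounded size. We can therefore list all types and formal sums that need testing.

Next, take an obstruction in a forest $A$. Choose a walk $b_0,e_1,b_1,\dots,e_p,b_p$ through all its blocks, where $b_{i-1}$ and $b_i$ are blocks of the link $e_i$. For each $i$, take a fresh copy of a piece image witnessing $e_i$. Identify the values of $b_i$ in copies $i$ and $i+1$.

The resulting forest has a $C$-map to $A$ that is injective on each copy. So it is free and admissible, and the copies of the $e_i$ are links. They are connected, and their blocks have no common value outside $C$. Viewed as a structure on nodes and values, this forest has computably bounded treewidth.

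Being a free admissible forest and being a link are first-order properties of this structure. Containing an obstruction is thus a monadic second-order property. Given such a sentence and a number $k$, it is decidable whether the sentence has a finite model of treewidth at most $k$ [3]. ∎

### 5.4 The Tractable Side

**Theorem 4.** *If $Q$ is $\Sigma$-safe, then $\mathsf{RelFreq}(\Sigma,Q)$ is in FP.*

Safety speaks only about free forests, while the input also has anchored options. To bridge this gap, we trace links backwards along a run.

**Lemma 4 (Lifting).** *Let $(T',C',g')$ be a successor of $(T,C,g)$, and let $A\supseteq T'[\emptyset]$ be admissible for $(T',C')$. There is a forest $A'\supseteq A$, admissible for both frames, such that every link in $A$ of a clause of $g'$ is contained in a link in $A'$ of a clause of $g$.*

*Proof.* Such a link $e$ is a link of a factor $\kappa$ of some clause $\beta$ of $g$. Let $\mathcal E$ be the complement of $\kappa$. By maximality, $\mathcal E$ and the pieces holding in $A[e]$ together contain a term. Let $X_e$ be the gluing of the pieces of this term that lie in $\mathcal E$, and $Y_e$ the gluing of the others.

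The world $Y_e$ satisfies $\kappa$ and maps to $A[e]$. By minimality of $e$, its image contains all of $e$. Since $X_e\sqcup Y_e$ is a world, no option of $e$ shares a block with a non-base option of $X_e$. Hence $A[e]\sqcup X_e$ is a world, and it satisfies $\beta$.

Glue all the $X_e$ to $A$ over $C'$ to obtain $A'$. In the old frame, let $S$ consist of $e$, the options of $X_e\setminus B'$, and the options of $B'\setminus B$. Then $S$ is a selection, and $A'[S]$ satisfies $\beta$.

Now remove an option $o\in e$ from $S$. Every other $X_{e'}$ contributes only $X_{e'}[\emptyset]$, taken in the new frame, and this maps to $T'[\emptyset]\subseteq A[\emptyset]$. So each new piece that still holds does so in $A[e\setminus\{o\}]$ or in $X_e$. It therefore lies in $\mathcal E$, and $\beta$ fails. Thus any minimal subset of $S$ satisfying $\beta$ contains $e$. ∎

The *components* of a state $(T,C,g)$ partition the blocks of $T$ that have non-base options. Two blocks lie in the same component if they are connected by links in $T$ of clauses of $g$.

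**Lemma 5 (Common Value).** *Let $(T_j,C_j,g_j)$, for $0\le j\le N$, be consecutive unobstructed states of a run. The blocks of each component of the last state have a common value outside $C_0$.*

*Proof.* A block of $T_N$ with a non-base option has a value outside $C_{N-1}$. This settles the components without links.

Since $T_N$ contains every $T_j[\emptyset]$, we can apply Lemma 4 repeatedly, starting from $A_N=T_N$. We obtain forests $A_j$ and, for each link $e$ of the last state, sets
$$e=e^N\subseteq e^{N-1}\subseteq\dots\subseteq e^0,$$
where $e^j$ is a link of state $j$ in $A_j$.

Let the *history* of $e$ be the set of $j<N$ such that $e^j$ has an option anchored in frame $j$. Such an option cannot belong to $e^{j+1}$, by the definition of refinement and the admissibility of $A_{j+1}$. Since $|e^0|\le w$, a history has at most $w$ members. The history of a family of links is the union of their histories.

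Suppose that $j<N$ is missing from the history of a nonempty connected family. Its links $e^j$ survive the deletion of all anchored options of $A_j$. As state $j$ is unobstructed, we obtain:

> $(*)$ The blocks of these links $e^j$ share a value $a\notin C_j$. If $i>j$ belongs to the history, then $a\in C_i$.

The second assertion holds because one of these blocks has all its values in $C_i$. It now suffices to show that the history of a component does not cover $[0,N-1]$.

Suppose that the history of a connected family covers an interval $I=[p,q]$ with $|I|>w$. Start from a link with $q$ in its history, and add links of the family one at a time, keeping connectivity. Stop just before $I$ is covered. The resulting subfamily misses between 1 and $w$ points of $I$. It therefore covers a subinterval $I'=[p',q']$ with
$$|I'|+1\ge(|I|+1)/(w+1).$$

Apply $(*)$ to a missed point $j\in I$. If $j<p'$, then $a\in C_{p'}\setminus C_j$. If $j>q'$, then $a\in C_q\setminus C_j$. In both cases, $a$ lies in $C_q\setminus C_p$ but not in $C_{q'}\setminus C_{p'}$.

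Starting from $[0,N-1]$, we can repeat this $r$ times, each time with the new subfamily and interval. The $r$ values obtained are distinct, and all occur in every block of the last subfamily. But a block has at most $r-1$ values. ∎

*Proof of Theorem 4.* We compute $\mathbb E[g(T[S])]$, where each block independently contributes one option, or none, to the selection $S$. We start with the frame $(T(D),\emptyset)$, the function $Q$, and the distribution of Section 4. A block is *live* if its choice is not deterministic. If no block is live, we evaluate directly.

*Conditioning.* One step proceeds as follows.

1. Condition on the choices of the blocks in $B$, and delete their unchosen non-base options.
2. Obtain $C'$ by adding to $C$ the values of the chosen options and any *pending* constants. Initially, the constants of $Q$ are pending.
3. For each other block over $C'$, condition on which option over $C'$ it chooses, if any. If it chooses one, delete the siblings of that option. Otherwise, delete its options over $C'$.

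For bounded $|C|$ there are polynomially many cases. Each case of positive probability gives a refinement with a product distribution, and no block becomes live. In each case we replace the function by the sum of its successors, or of its initial states.

*Splitting.* After $N+1$ steps, Lemma 5 applies. Each component $\mathcal K$ of the current state has a common value $a_{\mathcal K}$ that has never been pending.

Let the *profile* of a selection $S$ be the set of clauses of $g$ that hold in $T[S]$. Then $g$ is a function $\hat g$ of the profile. The profile of $S$ is the union of the profiles of its restrictions to the components. There are boundedly many profiles, and by (L1) each selection has a subset of bounded size with the same profile. So we can list the profiles realized inside $\mathcal K$ and those realized outside it, with representatives.

For each representative $S'$ outside $\mathcal K$, with profile $\tau'$, recursively compute the right-hand side of
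$$\sum_\tau \nu_{\mathcal K}(\tau)\,\hat g(\tau\cup\tau')=\mathbb E\big[g(T[S_{\mathcal K}\cup S'])\big]. \tag{4}$$
Here $S_{\mathcal K}$ is the random selection inside $\mathcal K$, and $\tau$ ranges over the profiles realized there. In the recursive call, $a_{\mathcal K}$ is pending.

The true distribution of the profile of $S_{\mathcal K}$ solves the linear system (4). Compute any rational solution $\nu_{\mathcal K}$, and return
$$\sum_{(\tau_{\mathcal K})}\hat g\Big(\bigcup_{\mathcal K}\tau_{\mathcal K}\Big)\prod_{\mathcal K}\nu_{\mathcal K}(\tau_{\mathcal K}).$$
For the true distributions, this is the desired expectation. By (4), replacing them by our solutions one at a time does not change its value. Dynamic programming over the components evaluates it in polynomial time.

*Running time.* After $i$ nested splittings, every live block contains $i$ distinct values $a_{\mathcal K}$. Hence at most $r$ splittings are nested, and all runs respect the bounds of Definition 1. The recursion has constant depth and polynomial branching. The linear systems have constant size, so all numbers have polynomial length. ∎

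### 5.5 The Intractable Side

**Theorem 5.** *If $Q$ is not $\Sigma$-safe, then $\mathsf{RelFreq}(\Sigma,Q)$ is hard.*

Fix an obstructed state of a run. All admissibility conditions and links below refer to it, except in the induction of Lemma 6. We first show how to evaluate $\psi$ using $Q$, then construct a gadget, and finally give the reduction.

**Evaluating $\psi$.** Give each non-base option $o$ a variable $p_o$. For a function $F$ on the selections in a set of blocks, put $[F]=\sum_S\mathrm{pr}(S)F(S)$, where
$$\mathrm{pr}(S)=\prod_{o\in S}p_o\prod_{b\text{ with no option in }S}\Big(1-\sum_{o\text{ option of }b}p_o\Big).$$
The map $F\mapsto[F]$ is a linear bijection onto the polynomials of degree at most one in the variables of each block. It preserves products of functions on disjoint sets of blocks. The coefficient of $\prod_{o\in S}p_o$ in $[F]$ is
$$\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}F(S'). \tag{5}$$
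For a free admissible forest $A$, let $P_A$ be the polynomial of $S\mapsto\psi(A[S])$.

**Lemma 6.** *There are rationals $a_i$ and worlds $E_i$ with $E_i|C=B$ such that $\psi(W)=\sum_i a_iQ(W\sqcup E_i)$ for all free admissible worlds $W$.*

*Proof.* We first show, by induction along the run, that $g$ has such a representation on all admissible worlds, with free $E_i$.

Let $g^-$ be the preceding function, or $Q$ for an initial state. Let $g_1,\dots,g_p$ be the groups obtained from it, one of which is $g$. By (2), for every admissible world $W$ and free admissible world $E$,
$$g^-(W\sqcup E)=\sum_j\psi_j(E)\,g_j(W).$$
The $\psi_j$ are distinct multiplicative functions on the monoid of free admissible worlds, with $\psi_j(B)=1$. By Dedekind's lemma, they are linearly independent. So $g(W)$ is a fixed linear combination of values $g^-(W\sqcup E)$.

Now substitute the representation of $g^-$. The free worlds in that representation use fresh values outside the old constants, so they remain free when the new base is added. This completes the induction.

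Finally, choose an admissible world $M$ with $g(M)\ne0$. For free admissible $W$, we have $\psi(W)=g(W\sqcup M)/g(M)$. ∎

**Lemma 7.** *Let $A$ be a free admissible forest whose non-base nodes have at most $\gamma\ge2$ children each. Partition its non-base blocks into $q$ classes of size at most $\gamma$, and give all options of class $c$ the variable $z_c$. Then $P_A(z_1,\dots,z_q)$ can be computed with $O((\gamma+1)^q)$ calls to $\mathsf{RelFreq}(\Sigma,Q)$, on databases with $|A|\gamma^{O(1)}$ facts. The additional time is polynomial in these quantities.*

*Proof.* Choose integers $d_c\in[\gamma,2\gamma]$. Pad the non-base part of $A$ from the top with fresh nodes, as follows. Each block of class $c$ gets exactly $d_c$ options. Each non-base option, old or new, whose children are blocks gets exactly $\gamma$ blocks with $d$ options, for every $d\in[\gamma,2\gamma]$. Glue on $E_i$, and extend childless nodes to facts using fresh values.

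Sibling options now have equally many repairs below them. In a random repair, each reached block of class $c$ therefore chooses each original option with probability $1/d_c$. Fresh nodes do not affect $Q$. By Lemma 6, the frequencies give $P_A(1/d_1,\dots,1/d_q)$. The degree in each variable is at most $\gamma$, so interpolation completes the proof. ∎

**The Gadget.** Distances refer to adjacency of non-base nodes. By (L1), the blocks of a link in a free forest are at distance less than $w$ from each other.

**Lemma 8.** *There is a free admissible forest $A$ whose blocks with non-base options are partitioned into $\mathcal L,\mathcal Z,\mathcal R$, with blocks $s\in\mathcal L$, $m\in\mathcal Z$ and $t\in\mathcal R$, such that:*

1. *Links connect $s$ to $t$, and their distance exceeds $2w$.*
2. *Every link avoiding $m$ lies within one part. Such links connect $\mathcal L$ and connect $\mathcal R$, and each of these two parts has at least two blocks.*
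3. *Only blocks of $\mathcal L$, among the three parts, lie within distance $w$ of $s$. The same holds for $\mathcal R$ and $t$.*

*Proof.* Let $\ell(d)$ be the least number of non-base options in a free admissible forest in which links connect two blocks at distance at least $d$. Clearly $\ell(d)\ge d/w$.

Also $\ell(d)=O(d)$. Let $b_0,\dots,b_{p-1}$ be the blocks of an obstruction. Take a sequence of copies of its forest, and identify the values of $b_{i\bmod p}$ in copies $i$ and $i+1$. By (L2), the copied links are links, and they form a connected family. A value outside $C$ occurs in at most $p$ consecutive copies. So the distance between the ends grows linearly.

It follows that some $d\ge6w$ satisfies
$$\ell(d)<\ell(d-w)+\ell(d/2-2w), \tag{6}$$
since otherwise $\ell$ would grow quadratically.

Take $A,s,t$ attaining $\ell(d)$, and a shortest chain of links from $s$ to $t$. By minimality, the chain contains all non-base options. It has a block $m$ whose distance from $s$ lies in $[d/2,d/2+w)$. At most two of its links contain an option of $m$, and these are consecutive.

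Let $\mathcal L$ and $\mathcal R$ consist of the blocks connected to $s$ and to $t$, respectively, by links avoiding $m$. They are disjoint, since otherwise we could delete the options of $m$. Let $\mathcal Z$ consist of the remaining blocks with non-base options. These are within distance $w$ of $m$, and hence farther than $w$ from both $s$ and $t$.

The chain shows that $\mathcal L$ has a block at distance at least $d/2-2w$ from $s$, and likewise for $\mathcal R$ and $t$. Suppose that $\mathcal L$ came within distance $w$ of $t$, or $\mathcal R$ within distance $w$ of $s$. Deleting options does not decrease distances. So one part would have at least $\ell(d-w)$ options and the other at least $\ell(d/2-2w)$, contrary to (6). ∎

Fix this gadget. For a selection $\sigma$ in $\mathcal Z$, define
$$F_\sigma(S,S')=\psi(A[S\cup\sigma\cup S']),$$
where $S$ and $S'$ are selections in $\mathcal L$ and $\mathcal R$. Put $\varphi=[F_\emptyset(\cdot,\emptyset)]$ and $\varphi'=[F_\emptyset(\emptyset,\cdot)]$.

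The polynomial $\varphi$ has constant term 1 and involves every block of $\mathcal L$. It is irreducible. Indeed, a factorization would split $\mathcal L$ into two sets of blocks, and some link within $\mathcal L$ would have nonempty parts $S_1,S_2$ in both. The underlying function is 1 on $\emptyset$, $S_1$ and $S_2$, but 0 on $S_1\cup S_2$, so it does not factor.

For a polynomial $\xi$ of a function on $\mathcal L$, let $\xi_i$ be its part of degree $i$ in the variables of $s$. Define the linear map
$$\lambda\xi=\varphi_1\xi_0-\varphi_0\xi_1 .$$
Its kernel is $\mathbb Q\varphi$. For if $\lambda\xi=0$, then $\varphi_0\xi=\xi_0\varphi$. Hence $\varphi$ divides $\xi$, and the degrees in each block force a constant quotient. Define $\lambda'$ in the same way from $\varphi'$ and $t$.

Call $\sigma$ *viable* if $F_\sigma(\emptyset,\emptyset)=1$, and *on* if it contains an option of $m$. Say that $\sigma$ *touches* $\mathcal L$ if some link has a block in $\mathcal L$ and its part in $\mathcal Z$ is a nonempty subset of $\sigma$. Touching $\mathcal R$ is defined likewise. A selection that touches either side is on. We distinguish two cases.

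- **Case I:** some viable selection touches both sides. Put
$$\theta=\sum_{\sigma\text{ viable and on}}\mathrm{pr}(\sigma)\,(\lambda\otimes\lambda')[F_\sigma].$$
- **Case II:** no viable selection touches both sides. Put $\theta=\theta_{\mathcal L}\theta_{\mathcal R}$, where
$$\theta_{\mathcal L}=\sum_{\sigma\text{ viable, touching }\mathcal L}\mathrm{pr}(\sigma)\,\lambda[F_\sigma(\cdot,\emptyset)]$$
and $\theta_{\mathcal R}$ is symmetric.

**Lemma 9.** *We can replace each $p_o$ by $0$ or by $z_b$, where $b$ is the block of $o$, so that $\theta$ becomes a nonzero polynomial.*

*Proof.* We first show that $\theta\ne0$. The polynomials $\mathrm{pr}(\sigma)$ are linearly independent and use only variables of $\mathcal Z$. So it suffices to find one nonzero summand in each sum.

In Case I, suppose first that one link has blocks on both sides, and write it as $S\cup\sigma\cup S'$. Then
$$F_\sigma(S,S')-F_\sigma(S,\emptyset)-F_\sigma(\emptyset,S')+F_\sigma(\emptyset,\emptyset) \tag{7}$$
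equals $-1$. If there is no such link, take a viable $\sigma$ touching both sides, witnessed by links $S\cup\sigma_1$ and $\sigma_2\cup S'$. Then (7) equals 1.

In both situations, $\psi(A[S])=\psi(A[S'])=1$ by minimality of links. Hence the alternating sum (7) vanishes on every function whose polynomial is $\varphi\otimes\xi'$ or $\xi\otimes\varphi'$. These span the kernel of $\lambda\otimes\lambda'$, so the summand of $\sigma$ is nonzero.

In Case II, some link has blocks both inside and outside $\mathcal L$. It has the form $S\cup\sigma$, with $\sigma$ viable. The function $F_\sigma(\cdot,\emptyset)$ is 1 at $\emptyset$ and 0 at $S$, so its polynomial is not in $\mathbb Q\varphi$. Thus $\theta_{\mathcal L}\ne0$, and similarly $\theta_{\mathcal R}\ne0$.

In both cases, $\theta$ has degree at most two in the variables of each block. Treat the blocks in turn. Among the occurring monomials in the variables of $b$, choose one with a minimal set of variables. Replace these variables by $z_b$, and the other variables of $b$ by 0. If the set has at most one variable, the surviving monomials remain distinct. If it has two, only one monomial survives. ∎

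We use this substitution from now on. In the forests below, it is realized by deleting the options that receive 0.

**The Reduction.** For a bipartite graph $H$, let $A_H$ have one copy of $A$ per edge. Copies with the same left endpoint share the values of $s$, and copies with the same right endpoint share the values of $t$. All other values outside $C$ are distinct. The forest $A_H$ is free and admissible. Graph homomorphisms that preserve the sides induce $C$-maps, so (L2) applies to retracts of $H$.

In the copy for an edge $uv$, the blocks of $\mathcal L$ *belong* to $u$, those of $\mathcal R$ to $v$, and those of $\mathcal Z$ to the edge. By Lemma 8(3), shared blocks have a unique owner. Moreover:

> $(\dagger)$ Every link of $A_H$ is a copy of a link of $A$, or has all its blocks belonging to one vertex.

To see this, consider a piece image witnessing the link. If it contains no copy of a value of $s$ or $t$ outside $C$, it lies in one copy of $A$, and (L2) applies. If it contains such a value of $s$ at $u$, its projection lies within distance $w$ of $s$. It then stays in the copies at $u$, and the blocks of the link belong to $u$. The case of $t$ is symmetric.

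*Proof of Theorem 5.* In Case I we compute $\mathrm{pm}(G)$, where $G$ is bipartite without 4-cycles. In Case II we compute $\mathrm{inj}(G)$, where $G$ is bipartite. Let $U$ and $V$ be the sides. We may assume that no vertex is isolated and, in Case I, that $|U|=|V|$.

*Step 1: extrapolating the degrees to one.* Partition the vertices into $q$ groups, each with total degree at most $h$. Each group $\Gamma$ has its own copy of the variables and an integer $k_\Gamma\ge h$. Obtain $G_k$ by adding leaves until every vertex of $\Gamma$ has degree $k_\Gamma$.

In $A_{G_k}$, blocks belonging to a vertex of $G$ use the variables of its group. Blocks belonging to an edge of $G$ use those of the group of its left endpoint. All other options receive 0. Let $P_k$ be the resulting polynomial.

Consider a monomial of degree $\delta_\Gamma$ in each group $\Gamma$. We claim that its coefficient in $P_k$ is a polynomial in $k$, of degree at most $\delta_\Gamma$ in $k_\Gamma$. Say that a selection *uses* an added edge if one of its options lies only in that edge's copy. Unused added edges retract onto edges of $G$, so they do not affect (5). The coefficient is therefore a fixed linear combination of the products
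$$\prod_\Gamma\prod_{x\in\Gamma}\binom{k_\Gamma-\deg x}{j_x},\qquad\text{where }\sum_{x\in\Gamma}j_x\le\delta_\Gamma .$$
This formula is valid whenever $k_\Gamma\ge\deg x$ for all $x\in\Gamma$. Evaluate every coefficient at $k=(1,\dots,1)$, and call the resulting formal power series $P_*$.

*Step 2: forcing every vertex to be touched.* Transform $P_*$ monomial by monomial. For each group $\Gamma$, if the monomial has degree $i$ in the variable of $s$ in $\Gamma$, multiply it by
$$(-\varphi_0)^i\varphi_1^{|\Gamma\cap U|-i},$$
written in the variables of $\Gamma$. Do the same for $t$, $\varphi'$ and $V$. Call the result $\Phi$. This operation applies $\lambda$ once at every left vertex and $\lambda'$ once at every right vertex.

Expand $P_k$ according to the selections $\sigma_e$ in the blocks belonging to the edges $e$ of $G$, with weights $\prod_e\mathrm{pr}(\sigma_e)$. Only viable selections contribute. By $(\dagger)$, each summand factors over the vertices, except that the endpoints of an edge touching both sides stay together. These factorizations hold coefficientwise for all large $k$, and so they hold for $P_*$.

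We need three kinds of factor, stated here for the left side.

- A vertex touched by no incident edge has extrapolated factor $\varphi$.
- A vertex touched only by $e$, where $e$ does not touch its other endpoint, has extrapolated factor $[F_{\sigma_e}(\cdot,\emptyset)]$.
- If $e=uv$ is the only edge at $u$ or $v$ that is on, then $u$ and $v$ together have extrapolated factor $[F_{\sigma_e}]$.

For the first two, retract $G_k$ onto the star of the vertex. For the third, retract it onto the union of the two stars by sending every other vertex to $u$ or $v$. This is a homomorphism because in Case I, where it is needed, there are no 4-cycles. Each factor thus equals one from the construction for a single edge. There the formula of Step 1 is valid at $k=1$, where the forest is $A$ itself.

Since $\lambda\varphi=\lambda'\varphi'=0$, every summand with an untouched vertex vanishes in $\Phi$.

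*Step 3: reading off the count.* Write $\bar\theta$ for the nonzero homogeneous part of $\theta$ of least degree, and $\delta$ for that degree. Define $\bar\theta_{\mathcal L}$ and $\bar\theta_{\mathcal R}$ likewise. Each edge that is on contributes degree one in the variables of $m$. For an edge that is not on, the sum of $\mathrm{pr}(\sigma)$ over the viable selections has constant term 1.

In Case I, take the terms of $\Phi$ of degree $|U|$ in the variables of $m$. The edges that are on must cover all vertices, so they form a perfect matching. Each contributes a copy of $\theta$. Keep the terms of total degree $\delta|U|$, and identify the variables of all groups. The result is
$$\mathrm{pm}(G)\cdot\bar\theta^{\,|U|}.$$

In Case II, take degree $|U|+|V|$ in the variables of $m$. An edge touches at most one endpoint, so each vertex is touched by exactly one edge, and no other edge is on. Keep the terms of total degree $|U|\deg\bar\theta_{\mathcal L}+|V|\deg\bar\theta_{\mathcal R}$, and identify the groups. The result is
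$$\mathrm{inj}(G)\cdot\bar\theta_{\mathcal L}^{\,|U|}\,\bar\theta_{\mathcal R}^{\,|V|}.$$
By Lemma 9, division gives the desired count in both cases.

*Step 4: the cost.* At most $h$ edges of $G$ meet a group. So the terms kept in Step 3 have degree at most $\delta h$ in each group. Step 2 never lowers a degree, so we need $P_*$ only up to that degree in each group. It therefore suffices to compute $P_k$ for the integer vectors $k\in[h,h+\delta h]^q$.

Each forest $A_{G_k}$ has $O(h|E(G)|)$ nodes. Lemma 7 applies with $O(q)$ classes and $\gamma=O(h^2)$; a block without a variable is assigned to a group that its copy meets. In total, we make $h^{O(q)}$ oracle calls on databases with $|E(G)|\,h^{O(1)}$ facts, taking $h\ge2$. The remaining work is polynomial in these quantities.

With one group, this is a polynomial-time reduction. If $G$ has bounded degree, we can instead take a large constant $h$ and $q=O(1+|E(G)|/h)$. We then make $2^{O(|E(G)|\log h/h)}$ calls on databases of linear size. If $\mathsf{RelFreq}(\Sigma,Q)$ were subexponential, the graph problem would be too. Lemma 1 completes the proof. ∎

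Theorem 2 follows from Propositions 1 and 2 and Theorems 3, 4 and 5.

## 6 Conclusions and Future Work

For all FDs and all Boolean combinations of CQs, both the number and the fraction of satisfying repairs are either computable in polynomial time or #P-hard. Under #ETH, the hard cases take exponential time.

The classification cannot be decided in polynomial time unless P = NP. Fix primary keys and a hard CQ $Q_0$. Over a new binary relation without FDs, let $Q_G$ be the canonical CQ of a graph $G$, with its edges taken in both directions. Consider $Q_G\vee(Q_{K_3}\wedge Q_0)$. If $G$ is 3-colourable, this query is equivalent to the tractable query $Q_G$. Otherwise, interpreting the new relation as a triangle reduces it to $Q_0$.

Two problems remain open:

1. Determine the exact complexity of deciding safety.
2. Determine the optimal exponent of the running time for each safe query. Our algorithm makes no attempt to minimize it.
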